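# Knowledge Transportability Without Overlap: Strategic Agents Can Be Paid to Simulate the Target Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who experiments on one population of privately informed agents often needs a policy for another. Existing guarantees depend on an ill-posedness measure and on a concentrability coefficient, which can be exponential in the horizon or infinite. We show that both disappear when the principal may attach bonuses to the agents' feedback and the source agents are *able* to behave like the target agents, whatever they prefer. Any learning algorithm for the target can then run unchanged on the confounded source. The price is $O(\log|\mathcal M|)$ nats for the whole experiment, where $\mathcal M$ is the model class. We extend the reduction to unknown target populations and to hidden states. We also classify finite source populations. The overhead of transfer is logarithmic, exponential in the horizon, or infinite, according to whether the target's behavior lies in the source's feasible set, only in its affine hull, or outside that hull.

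## 1 Introduction

A firm that tests a management policy in one market and deploys it in another faces two difficulties. Its agents hold private information that affects both their behavior and the outcomes, so the data are confounded. The two markets also contain different agents, so the experiment may never reach the situations that matter in deployment.

Hu et al. (2025) formalized this problem as the online strategic interaction model. Their algorithm finds an $\epsilon$-optimal target policy from $\tilde O(\epsilon^{-2})$ source episodes. Its cost is proportional to three quantities: an Eluder dimension $d$, an ill-posedness measure $\tau$, and a transfer coefficient $C^{\mathrm f}$. It also needs a discriminator class containing conditional expectations under the unknown source population.

The last two quantities are often prohibitive. For the tabular class $\tau$ is infinite, because some nonzero errors average to zero over the feedback. If a state is reached only after $H$ agents of a type twice as common in the target, $C^{\mathrm f}$ can be $2^H$. Both quantities take the agents' behavior as given, although a principal can usually change it by paying for results. This leads to our first question:

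> *Can the agents' self-interest replace overlap and well-posedness, even when the principal knows nothing about their preferences?*

Payments cannot make agents do what they are unable to do, which leads to a second:

> *Exactly which source populations can stand in for a given target, and at what cost?*

We answer both after one addition to the model. During the experiment, the principal may post a bonus that depends on the observed feedback. No bonus is paid in deployment. Our contributions are as follows.

- **A reduction to ordinary reinforcement learning (RL).** Suppose source agents can imitate the target's feedback at cost $c$. For every finite model class and every learning task, the source and target sample complexities at failure probability $\delta$ satisfy
$$N^{\mathrm t}(\delta)\le N^{\mathrm s}(\delta)\le N^{\mathrm t}\big((2|\mathcal M|)^{-2/\delta}\big).$$
The expected bonus is at most $c$ per agent on average. This removes $\tau$, $C^{\mathrm f}$ and the discriminator class from the guarantee of Hu et al.
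- **Unknown targets and hidden states.** Hu et al. require a known target population and leave partial observability open. We give reductions for both settings.
- **A classification.** Imitation is necessary for subexponential overhead, and the factor $\log|\mathcal M|$ cannot be removed.

### 1.1 Related Work

**Transfer with confounded data.** Pearl and Bareinboim (2011) study when a causal effect can be identified in a new population. Yu et al. (2022) treat offline strategic Markov decision processes (MDPs), and Hu et al. (2025), the closest work, treat online transfer. Liao et al. (2026) combine several confounded offline sources, with bounds that depend on shift and coverage. Our bounds in the imitable case have no such terms, because we change the source's behavior instead of correcting for it.

**Incentives as instruments.** Incentives serve as experimental tools in Chassang et al. (2012). Recommendations, decision rules and contracts serve as instruments in Ngo et al. (2021), Harris et al. (2022) and Zuo (2024). Chandak et al. (2024) design instruments adaptively. We use the instrument to make an entire adaptive experiment resemble one on another population.

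**Steering with payments.** Roth et al. (2016) learn prices that induce a desired bundle. Scheid et al. (2024) and Helou (2026) estimate the transfers that induce each observable action and then run a standard learner. These methods revisit a situation many times. Here actions are hidden and a situation may never recur.

**Origins of the technique.** Matching statistics by repeatedly giving an optimizer a weighted objective goes back to Blackwell (1956) and underlies the apprenticeship learning of Syed and Schapire (2007). Eysenbach et al. (2021) modify rewards so that source trajectories resemble target ones. Defeating a mixture of bettors is the idea behind defensive forecasting (Vovk et al., 2005) and is close to outcome indistinguishability (Dwork et al., 2021). Our accounting resembles that of Cover (1991) and Hanson (2003). The new step is to derive the bets from the learner's own probability of failure, place them on the feedback alone, and show that they control the confounded outcomes.

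## 2 Preliminaries

A *learner* interacts with an environment for $K$ episodes of $H$ steps, so $n=KH$ steps in all. At step $i$ it acts and sees an *outcome* $y_i$. The *situation* $x_i$ consists of its random seed and $y_1,\dots,y_{i-1}$, and it determines the current state and action. Thus $x_{i+1}=(x_i,y_i)$. The *transcript* $Z=x_{n+1}$ determines the learner's output.

The environment is described by an unknown model $M^*$ in a known finite class $\mathcal M$ with $|\mathcal M|\ge2$. A *task* specifies the acceptable outputs for each model, for instance its $\epsilon$-optimal policies. The learner *fails* for $M$ if its output is unacceptable for $M$.

All spaces are standard Borel. We write $\mu g=\int g\,d\mu$.

## 3 The Online Strategic Interaction Model with Bonuses

Agents affect outcomes through observable *feedback* $e$. Each model $M$ specifies a mechanism $P_M(dy\mid x,e)$ shared by the two populations. Target agents produce feedback with law $Q(de\mid x)$, which is known except in Theorem 5.7. Both kernels depend on $x$ only through the record and actions of the current episode.

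In the **target**, outcomes follow the aggregated kernel
$$\bar P_M(dy\mid x)=\int P_M(dy\mid x,e)\,Q(de\mid x).$$
We write $\mathbb E^{\mathrm t}_M$ for expectation in this environment. Let $N^{\mathrm t}(\delta)$ be the fewest episodes with which a learner interacting directly with the target fails with probability at most $\delta$ for every $M^*$.

The principal can interact only with the **source**, where step $i$ proceeds as follows.

- The principal acts and posts a bounded bonus function $w_i(e)$.
- An agent arrives with a fresh private type $t_i$. Her hidden action $b$ determines the law of her feedback. She chooses $b$ to maximize $R^{\mathrm a}(x_i,t_i,b)+\mathbb E[w_i(e)\mid x_i,t_i,b]$.
- The principal sees $e_i$ and $y_i$ and pays $w_i(e_i)$.

The type distribution, the agents' rewards and their feedback technology are unknown and may vary with the history. Let $\mathcal F_i$ contain everything before $t_i$ is drawn, including $x_i$ and $w_i$. Let $\mu_i$ be the law of $e_i$ given $\mathcal F_i$, and put $Q_i=Q(\cdot\mid x_i)$. We write $\mathbb E^{\mathrm s}$ for expectation in the source and $W=\sum_iw_i(e_i)$ for the total bonus.

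### 3.1 Motivation

**Example 3.1 (Contract design).** A manager chooses hidden effort $b\in\{0,1\}$ and obtains a good result with probability $1/4+b/2$. Diligent managers prefer effort, while lazy ones bear a cost for it. Half of the target managers are diligent, and all of the source managers are lazy. The source therefore does not cover the target's types. Yet a lazy manager could reproduce the target's feedback by tossing a coin to choose her effort.

More generally, whenever types affect only preferences, any population is able to imitate any other.

Three simple approaches fail to exploit this ability. Paying for a sampled target feedback requires agents who control their feedback exactly. Calibrating a bonus for each state requires repeated visits. Reweighting by the feedback changes the distribution of the confounder, and so biases the outcomes.

### 3.2 Strategic MDPs as a Special Case

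Hu et al. impose one moment equation on rewards and another on next states. These equations do not determine the joint law of the two. We therefore let the learner choose, as part of its action, which one to observe. It can continue and see the next state. Alternatively it can *probe*, in which case it sees a Bernoulli bit with the realized reward as its mean, and the rest of the episode is idle.

Suppose realized rewards and the functions in the reward class lie in $[0,1]$. The two moment equations, with the bonus included in the instrument, then give Assumption 5.1 below.

## 4 Meta Algorithm and Methodology

Algorithm 1 wraps an arbitrary learner. It takes one bounded test $f_M(Z)$ for each model, typically a multiple of the indicator that the learner fails for $M$.

> **Algorithm 1: Simulation by bonuses**
>
> **Input:** a learner, tests $(f_M)_{M\in\mathcal M}$, and a stake $\lambda>0$.
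>
> 1. By backward recursion, define $V^M(x)=\mathbb E^{\mathrm t}_M[\exp f_M(Z)\mid x]$. Let $p_1$ be uniform on $\mathcal M$.
> 2. For $i=1,\dots,n$:
>    - Compute
> $$X_i^M(e)=\frac{\int V^M(x_i,y)\,P_M(dy\mid x_i,e)}{V^M(x_i)},\qquad \bar X_i=\sum_Mp_i(M)X_i^M.$$
>    - Take the learner's action and post $w_i=-\lambda\log\bar X_i$.
>    - Observe $(e_i,y_i)$ and pass $y_i$ to the learner.
>    - Set $p_{i+1}(M)=p_i(M)X_i^M(e_i)/\bar X_i(e_i)$.
> 3. Return the learner's output.

### 4.1 Detailed Explanation of Methodology

Each model acts as a bettor. It bets on the feedback that would make the learner fail if that model were true. The bets are fair under the target, since $Q_iX_i^M=1$. The agent is paid to reduce the bettors' combined wealth. By Jensen's inequality,
$$Q_iw_i\ge0, \tag{1}$$
so imitating the target would earn her a nonnegative expected bonus.

She need not actually imitate. Her best response must do nearly as well as imitation, and that keeps the combined wealth from growing. The true model's bettor can therefore gain little more than a factor $|\mathcal M|$. The bets never use the joint law of feedback and outcome, so confounding does not affect them.

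## 5 Theoretical Results and Analysis

### 5.1 Necessary Assumptions

**Assumption 5.1 (Realizability and valid instrument).** Given $\mathcal F_i$, the law of $y_i$ is $\int P_{M^*}(\cdot\mid x_i,e)\,\mu_i(de)$.

The dependence between $y_i$ and $e_i$ is unrestricted. For example, the assumption holds if the outcome has law $P_{M^*}(\cdot\mid x,e)+\Xi(\cdot\mid x,t)$, where the signed measure $\Xi$ averages to zero over types.

A *behavior* is a rule that draws the agent's action at random given her type. Its *cost* is $\mathbb E[\max_{b'}R^{\mathrm a}(x_i,t,b')-R^{\mathrm a}(x_i,t,b)\mid\mathcal F_i]$. Fix a known $c>0$. Let $\mathcal K_i$ be the set of feedback laws, averaged over types, of behaviors with cost at most $c$.

**Assumption 5.2 (Imitation).** At every step, $Q_i\in\mathcal K_i$.

The principal knows neither $\mathcal K_i$ nor the imitating behavior. We say that imitation holds with *margin* $\gamma>0$ if, for every $g$ with infimum $0$ and supremum $1$, some $\mu\in\mathcal K_i$ has $\mu g\ge Q_ig+\gamma$. For finite feedback, this means that $Q_i$ lies uniformly in the interior of $\mathcal K_i$. Example 3.1 has $\gamma=1/4$, with $c$ the cost of effort.

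Let $N^{\mathrm s}(\delta)$ be the fewest source episodes with which a principal can guarantee failure probability at most $\delta$, for every $M^*$ and every source satisfying both assumptions.

### 5.2 Sample Complexity Results

**Theorem 5.3 (Simulation).** Under Assumptions 5.1 and 5.2, Algorithm 1 satisfies
$$\mathbb E^{\mathrm s}f_{M^*}(Z)+\frac{\mathbb E^{\mathrm s}W}{\lambda}\ \le\ \log\mathbb E^{\mathrm t}_{M^*}\exp f_{M^*}(Z)+\log|\mathcal M|,\qquad \mathbb E^{\mathrm s}W\ge-nc. \tag{2}$$
If there is margin $\gamma$, rescale each nonconstant bonus affinely to have infimum $0$ and supremum $c/\gamma$. Then
$$\mathbb E^{\mathrm s}f_{M^*}(Z)\le\log\mathbb E^{\mathrm t}_{M^*}\exp f_{M^*}(Z)+\log|\mathcal M|. \tag{3}$$

By the Donsker–Varadhan formula, (3) is the bound one would obtain if the entire source transcript were within relative entropy $\log|\mathcal M|$ of a target transcript. This price does not grow with the horizon or the number of episodes. The true relative entropy may be much larger, since the guarantee concerns only the chosen tests.

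**Theorem 5.4 (Reduction).** For every class, every task and every $\delta\in(0,1)$,
$$N^{\mathrm t}(\delta)\le N^{\mathrm s}(\delta)\le N^{\mathrm t}\big((2|\mathcal M|)^{-2/\delta}\big).$$
The upper bound is attained with $\mathbb E^{\mathrm s}W\le nc$ and $|w_i|\le2nc/\delta$. With margin $\gamma$, it is attained with every bonus in $[0,c/\gamma]$.

Many target learners depend on their failure probability $\delta'$ only through $\log(|\mathcal M|/\delta')$. For these, transfer at constant confidence costs a constant factor.

**Corollary 5.5 (Strategic MDPs).** Consider the setting of Section 3.2. Let $V_{M,h}$ be the optimal target value function of $M$, and let $\bar R_M$ be its aggregated reward. Suppose that for every $h$ the classes
$$\{\bar R_{M,h}-\bar R_{M^*,h}\}_{M}\quad\text{and}\quad\{(\bar P_{M,h}-\bar P_{M^*,h})V_{M,h+1}\}_{M}$$
have distributional Eluder dimension at most $d$, where $d\ge1$. The dimension is taken over the target occupancies of the models' optimal policies, at a small constant multiple of the scale $\epsilon/H$. Then, for $\epsilon\le1$,
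$$O\big(H^4d\log(H|\mathcal M|)/\epsilon^2\big)$$
source episodes yield an $\epsilon$-optimal mixture of policies with probability at least $2/3$.

For values of order $H$, the regret bound of Hu et al. gives this expression multiplied by $\tau C^{\mathrm f}$, with their discriminator classes inside the logarithm.

**Remark 5.6 (Robustness).** Theorem 5.3 has three extensions, proved in Appendix B.1.

1. If the true mechanism is only within relative entropy $\zeta$ of some $P_M$ at every $(x,e)$, then (2) holds for that $M$ with $n\zeta$ added to the right side of its first inequality. Infinite classes can thus be handled by covering.
2. If imitation achieves only $\mathrm{KL}(\mu\|Q_i)\le\Delta$, replace $c$ by $c+\lambda\Delta$ in (2).
3. The agents may be replaced by one far-sighted agent who sees each type as it is drawn and maximizes $\mathbb E[W+U]$. Here $U\in[0,nc]$ may depend on the whole experiment, including the learned policy. If both assumptions hold, so does (2).

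### 5.3 Unknown Targets and Hidden States

First let the target be unknown, so that a model is a pair $M=(P_M,Q_M)$. At each source step the principal receives one independent sample $e_i'\sim Q_{M^*}(\cdot\mid x_i)$. A survey can supply this sample. So can one passively observed target type, when the feedback of each type is known. No target outcome is ever observed.

**Theorem 5.7 (Unknown target).** In this setting,
$$N^{\mathrm s}(1/3)\le\lceil400\log|\mathcal M|\rceil\,N^{\mathrm t}(1/10),$$
with expected bonus at most $5c$ per agent on average.

The theorem also applies when $Q$ is known, since the principal can draw $e'_i$ himself.

Next let $Q$ be known, and add a hidden state $z_i$ in a finite set, redrawn at the start of each episode. A mechanism is now a kernel $P_M(dy,dz'\mid x,z,e)$. We include $z_i$ in $\mathcal F_i$ and impose Assumption 5.1 on $(y_i,z_{i+1})$, so hidden transitions may be confounded. Behaviors use only what the agent observes.

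After the agent acts, the principal sees a signal $u_i\sim O_{M^*}(\cdot\mid z_i)$. Given $\mathcal F_i$, it is independent of her type, action and feedback. The bonus may depend on the signal, and agents hold correct beliefs about it. We assume value bridge functions in the spirit of Uehara et al. (2022): each model has a linear map $B_M$ such that, for every function $J$ of the hidden state,
$$\int(B_MJ)(u)\,O_M(du\mid z)=J(z),\qquad\|B_MJ\|_\infty\le\beta\|J\|_\infty.$$

**Theorem 5.8 (Partial observability).** In this setting,
$$N^{\mathrm s}(1/3)=O\big(\beta^2H\log|\mathcal M|\cdot N^{\mathrm t}(1/10)^2\big).$$

### 5.4 Which Sources Can Replace the Target

Fix source agents with finitely many types, actions and feedback values, the same in every situation. Let $\mathcal K$ be the polytope of feedback laws of all their behaviors, and take $c$ large enough to cover all of them. Fix a target law $Q$. In the next theorem, $N^{\mathrm s}$ refers to these agents, in the worst case over outcome processes satisfying Assumption 5.1. Write $N=N^{\mathrm t}(1/10)$.

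**Theorem 5.9 (Classification).** Exactly one of the following holds.

1. **$Q\in\mathcal K$.** Every task has $N^{\mathrm s}(1/3)=O(N\log|\mathcal M|)$.
2. **$Q\in\operatorname{aff}\mathcal K\setminus\mathcal K$.** There are $\kappa>1$ and $\Delta>0$, depending only on $(Q,\mathcal K)$, with the following properties. Every task has $N^{\mathrm s}(1/3)=O(\kappa^{2H}HN^3\log(N|\mathcal M|))$. For each $H\ge1+5/\Delta^2$, some policy learning task with two models has $N=1$ and $N^{\mathrm s}(1/3)\ge\frac13\exp((H-1)\Delta^2/2)$.
3. **$Q\notin\operatorname{aff}\mathcal K$.** Some policy learning task with two models and $H=1$ has $N<\infty$ and $N^{\mathrm s}(1/3)=\infty$.

Returning to the general definition of $N^{\mathrm s}$, the logarithmic factor is also necessary.

**Theorem 5.10.** There are arbitrarily large classes with $H=2$ for which learning a $1/50$-optimal policy has $N^{\mathrm t}(1/10)=O(1)$ and $N^{\mathrm s}(1/3)\ge\log_2|\mathcal M|-8$.

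## 6 Discussion and Conclusion

When a principal can pay for feedback, transportability is governed by what the source agents are able to do. If they can imitate the target, confounding and population shift together cost at most a logarithmic factor.

These results rely on the bonus, and they make no claim about a principal who cannot offer one. Agents must value bonuses linearly, and a bonus must affect outcomes only through feedback. Imitation can fail when types differ in ability, even if the populations overlap. Without a margin, individual stakes can be large or negative. The algorithms are also computationally inefficient.

Two questions remain open: the exact exponent in the second case of Theorem 5.9, and whether the square in Theorem 5.8 is needed.

## References

- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Cesa-Bianchi, N., Mansour, Y., Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning.*
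- Chandak, Y., Shankar, S., Syrgkanis, V., Brunskill, E. (2024). Adaptive instrument design for indirect experiments. *ICLR.*
- Chassang, S., Padró i Miquel, G., Snowberg, E. (2012). Selective trials: A principal-agent approach to randomized controlled experiments. *American Economic Review.*
- Cover, T. (1991). Universal portfolios. *Mathematical Finance.*
- Dwork, C., Kim, M., Reingold, O., Rothblum, G., Yona, G. (2021). Outcome indistinguishability. *STOC.*
- Eysenbach, B., et al. (2021). Off-dynamics reinforcement learning: Training for transfer with domain classifiers. *ICLR.*
- Hanson, R. (2003). Combinatorial information market design. *Information Systems Frontiers.*
- Harris, K., Ngo, D., Stapleton, L., Heidari, H., Wu, Z. S. (2022). Strategic instrumental variable regression. *ICML.*
- Helou, N. (2026). Microeconomic foundations of multi-agent learning. arXiv:2601.03451.
- Hu, J., Ai, R., Zhong, H., Chen, X., Wang, L., Wang, Z., Yang, Z. (2025). The sample complexity of online strategic decision making with information asymmetry and knowledge transportability. *ICML.*
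- Jin, C., Liu, Q., Miryoosefi, S. (2021). Bellman Eluder dimension. *NeurIPS.*
- Liao, J., Ren, H., Yang, Z. (2026). Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253.
- Liu, Q., Chung, A., Szepesvári, C., Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT.*
- Ngo, D., Stapleton, L., Syrgkanis, V., Wu, Z. S. (2021). Incentivizing compliance with algorithmic instruments. *ICML.*
- Pearl, J., Bareinboim, E. (2011). Transportability of causal and statistical relations. *AAAI.*
- Roth, A., Ullman, J., Wu, Z. S. (2016). Watch and learn: Optimizing from revealed preferences feedback. *STOC.*
- Scheid, A., et al. (2024). Incentivized learning in principal-agent bandit games. *ICML.*
- Syed, U., Schapire, R. (2007). A game-theoretic approach to apprenticeship learning. *NeurIPS.*
- Temme, K., Bravyi, S., Gambetta, J. (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters.*
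- Uehara, M., Sekhari, A., Lee, J., Kallus, N., Sun, W. (2022). Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS.*
- Vovk, V., Takemura, A., Shafer, G. (2005). Defensive forecasting. *AISTATS.*
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics.*
- Yu, M., Yang, Z., Fan, J. (2022). Strategic decision-making in the presence of information asymmetry. arXiv:2208.11040.
- Zuo, S. (2024). Learning under moral hazard with instrumental regression and generalized method of moments. arXiv:2405.20642.

## A Auxiliary Lemmas

**Lemma A.1 (Revealed preference).** For every $\mu\in\mathcal K_i$, we have $\mu_iw_i\ge\mu w_i-c$.

*Proof.* Fix a behavior of cost at most $c$ that produces $\mu$. For each type, the chosen action has at least the expected payoff of this behavior. Its own reward is at most $\max_bR^{\mathrm a}$. Hence its expected bonus falls short of the behavior's by at most the behavior's cost for that type. Average over types. ∎

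**Lemma A.2 (Cesa-Bianchi et al., 2007).** Let $I$ be finite, let $p_1$ be uniform on $I$, and set $p_{i+1}(j)\propto p_i(j)(1+\eta g_i^j)$, where $|\eta g_i^j|\le1/2$. Put $\bar g_i=\sum_jp_i(j)g_i^j$. For every $j$,
$$\sum_{i=1}^n\big(g_i^j-\eta(g_i^j)^2\big)\le\sum_{i=1}^n\bar g_i+\frac{\log|I|}{\eta}.$$
If $|g_i^j|\le G$ and $n\ge4\log|I|$, the choice $\eta=G^{-1}\sqrt{\log|I|/n}$ gives $\sum_ig_i^j\le\sum_i\bar g_i+2G\sqrt{n\log|I|}$.

*Proof.* We have $\prod_i(1+\eta g_i^j)\le|I|\prod_i(1+\eta\bar g_i)$. Take logarithms and use $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$. ∎

The distributional Eluder dimension of a function class, over a family of distributions and at scale $\omega$, is the length of the longest sequence $\nu_1,\nu_2,\dots$ in the family with the following property. For some $\omega'\ge\omega$, each $k$ has a function $\phi$ in the class with $\sum_{j<k}(\nu_j\phi)^2\le\omega'^2$ and $|\nu_k\phi|>\omega'$.

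**Lemma A.3 (Jin et al., 2021, Lemma 41).** Let a class bounded by $G$ have dimension at most $d$ at scale $\omega$. If $\sum_{j<k}(\nu_j\phi_k)^2\le\Gamma$ for all $k\le K$, then
$$\sum_{k\le K}|\nu_k\phi_k|=O\big(\sqrt{d\Gamma K}+dG+K\omega\big).$$

## B Missing Proofs

### B.1 Proof of Theorem 5.3 and Remark 5.6

Write $V=V^{M^*}$ and $X_i=X_i^{M^*}$. Since
$$1\ge p_{n+1}(M^*)=\frac1{|\mathcal M|}\prod_i\frac{X_i(e_i)}{\bar X_i(e_i)},$$
every path satisfies
$$\sum_i\log X_i(e_i)-\sum_i\log\bar X_i(e_i)\le\log|\mathcal M|. \tag{4}$$

Apply Assumption 5.1 to the function $y\mapsto\log V(x_i,y)$. Then apply Jensen's inequality to the inner integral only:
$$\begin{aligned}
\mathbb E^{\mathrm s}[\log V(x_{i+1})\mid\mathcal F_i]
&=\iint\log V(x_i,y)\,P_{M^*}(dy\mid x_i,e)\,\mu_i(de)\\
&\le\int\log\Big(\int V(x_i,y)\,P_{M^*}(dy\mid x_i,e)\Big)\mu_i(de)\\
&=\log V(x_i)+\mathbb E^{\mathrm s}[\log X_i(e_i)\mid\mathcal F_i].
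\end{aligned}\tag{5}$$

We have $\log V(Z)=f_{M^*}(Z)$. Jensen's inequality over the seed gives $\mathbb E\log V(x_1)\le\log\mathbb E^{\mathrm t}_{M^*}\exp f_{M^*}$. Summing (5) and using (4),
$$\mathbb E^{\mathrm s}f_{M^*}-\sum_i\mathbb E^{\mathrm s}\log\bar X_i(e_i)\le\log\mathbb E^{\mathrm t}_{M^*}\exp f_{M^*}+\log|\mathcal M|. \tag{6}$$
This holds whatever bonuses are posted. For $w_i=-\lambda\log\bar X_i$ it is the first part of (2). The second part follows from Lemma A.1 and (1).

Now assume margin $\gamma$. If $\bar X_i$ is constant, it equals $1$ and contributes nothing. Otherwise let $g$ be the increasing affine rescaling of $-\log\bar X_i$ with infimum $0$ and supremum $1$, and post $(c/\gamma)g$. Lemma A.1 gives $\mu_ig\ge(Q_ig+\gamma)-\gamma$. Hence $\mu_i(-\log\bar X_i)\ge Q_i(-\log\bar X_i)\ge0$, and (6) implies (3).

For the remark, use the Donsker–Varadhan inequality $\mu\log g\le\log\nu g+\mathrm{KL}(\mu\|\nu)$.

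1. Use it in place of Jensen's inequality in (5), with $V=V^M$. This adds $\zeta$ per step.
2. It gives $\mu w_i\ge-\lambda\Delta$ for the approximate imitation. Apply Lemma A.1.
3. By (1), imitating at every step gives $\mathbb E[W+U]\ge0$. An optimal strategy therefore has $\mathbb EW\ge-nc$. Inequality (6) did not use myopia. ∎

### B.2 Proof of Theorem 5.4

Put $L=(2/\delta)\log(2|\mathcal M|)$, and take a learner whose target failure probability is at most $\exp(-L)$. Let
$$f_M=L\cdot\mathbf 1\{\text{the learner fails for }M\},\qquad\lambda=\frac{nc}{\log(2|\mathcal M|)}.$$
Then $\mathbb E^{\mathrm t}_{M^*}\exp f_{M^*}\le2$, so (2) gives
$$L\,\mathbb P^{\mathrm s}(\text{failure})+\mathbb E^{\mathrm s}W/\lambda\le\log(2|\mathcal M|).$$
Since $\mathbb E^{\mathrm s}W\ge-nc$, the failure probability is at most $\delta$. Dropping the first term gives $\mathbb E^{\mathrm s}W\le nc$. Also $1\le V^M\le\exp L$, so $|w_i|\le\lambda L=2nc/\delta$. With a margin, use (3) instead.

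For the lower bound, consider source agents with a single action. Let $e_i\sim Q_i$, and draw $y_i\sim\bar P_{M^*}(\cdot\mid x_i)$ independently of $e_i$. Both assumptions hold. A target learner can simulate this source by drawing the feedback itself. ∎

### B.3 Proof of Corollary 5.5

By the preceding proof, it suffices to give a target learner that fails for $M^*$ with probability at most $\delta'=(2|\mathcal M|)^{-6}$. We use optimistic maximum likelihood, as in Liu et al. (2022).

There are $2H$ data sets, one of reward bits and one of transitions for each step. Put $\iota=\log(4H|\mathcal M|/\delta')$. In round $k$, keep the models whose likelihood on every data set is at least $\exp(-\iota)$ times the maximum. Let $M_k$ be the kept model with the largest optimal value, and let $\pi_k$ be its optimal policy. Run $\pi_k$ twice, once to the end and once with a probe at a uniformly random step. After $K$ rounds, output the uniform mixture of the $\pi_k$.

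Fix a data set at step $h$, and let $\nu_{j,h}$ be the target occupancy of $\pi_j$ at that step. Let $\Lambda_k(M)$ be the likelihood ratio of $M$ to $M^*$ after $k$ rounds. Let $D_M(s,a)=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance between the two models' conditional laws. A round adds a point with probability $q$, where $q=1/H$ for rewards and $q=1$ for transitions. Both
$$\Lambda_k(M)\quad\text{and}\quad\sqrt{\Lambda_k(M)}\,\exp\Big(q\sum_{j\le k}\nu_{j,h}D_M\Big)$$
are nonnegative supermartingales starting at $1$.

By Ville's inequality and a union bound, with probability at least $1-\delta'$ all of them stay below $\exp\iota$. On this event $M^*$ is always kept, and
$$q\sum_{j<k}\nu_{j,h}D_{M_k}\le3\iota/2.$$
Squared total variation is at most $2D_M$, and values lie in $[0,H]$. Both classes in the corollary therefore satisfy the hypothesis of Lemma A.3 with $\Gamma=3H^2\iota$.

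By optimism and telescoping the Bellman equation, the suboptimality of $\pi_k$ is at most
$$\sum_h\nu_{k,h}\big[\bar R_{M_k,h}-\bar R_{M^*,h}+(\bar P_{M_k,h}-\bar P_{M^*,h})V_{M_k,h+1}\big].$$
Lemma A.3 bounds its average over $k$ by $O(H^2\sqrt{d\iota/K}+dH^2/K+H\omega)$. This is at most $\epsilon$ for the stated scale and $K=O(H^4d\iota/\epsilon^2)$. ∎

### B.4 Proof of Theorem 5.7

Take a target learner with failure probability at most $1/10$. Run it $m=\lceil400\log|\mathcal M|\rceil$ times with fresh seeds, and return the output of a uniformly random run. Let $n$ count all steps. Let $v^M(x)$ be the conditional probability, in the target of $M$, that the current run fails for $M$.

Put $\varphi(v)=2v-v^2$. At step $i$, with $v=v^M(x_i)$ and $D(y)=v^M(x_i,y)-v$, define
$$\psi(y)=\varphi(v+D)-\varphi(v)+\tfrac12D^2=2(1-v)D-\tfrac12D^2,$$
$$G_i^M(e)=\int\psi(y)\,P_M(dy\mid x_i,e),\qquad g_i^M=G_i^M(e_i)-G_i^M(e_i').$$
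We have $|\psi|\le\frac52|D|$ and $|g_i^M|\le5$.

Update the weights as in Lemma A.2 with $\eta=1/25$, carrying them across runs, and pay $-\lambda\bar g_i$. The term involving $e_i'$ does not affect the agent's choice. Under imitation the payment has mean zero, so Lemma A.1 gives $\mathbb E^{\mathrm s}W\ge-nc$.

Take $M=M^*$ and condition on $\mathcal F_i$. Let $\sigma_{\mathrm s}^2$ and $\sigma_{\mathrm t}^2$ be the means of $D^2$ under the source and target outcome laws. Write $\Delta_i=\varphi(v+D(y_i))-\varphi(v)$. Assumption 5.1, and the fact that $D$ has target mean zero, give
$$\mathbb EG_i^{M^*}(e_i)=\mathbb E\Delta_i+\tfrac12\sigma_{\mathrm s}^2,\qquad\mathbb EG_i^{M^*}(e'_i)=-\tfrac12\sigma_{\mathrm t}^2.$$
Jensen's inequality, with Assumption 5.1 applied to $\psi^2$, gives
$$\mathbb E(g_i^{M^*})^2\le\tfrac{25}2(\sigma_{\mathrm s}^2+\sigma_{\mathrm t}^2).$$
Thus $\mathbb E\Delta_i\le\mathbb E[g_i^{M^*}-\eta(g_i^{M^*})^2]$.

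Within a run, the $\Delta_i$ sum to the failure indicator minus the initial value of $\varphi$. That initial value has mean at most $1/5$. Lemma A.2 now yields
$$\mathbb E^{\mathrm s}[\text{number of failed runs}]+\mathbb E^{\mathrm s}W/\lambda\le m/5+25\log|\mathcal M|.$$
Take $\lambda=nc/(25\log|\mathcal M|)$. The failure probability is at most $1/5+1/8<1/3$, and $\mathbb E^{\mathrm s}W\le5nc$. ∎

### B.5 Proof of Theorem 5.8

Again run the target learner $m$ times and return a random run's output. Each run has $n_0=HN^{\mathrm t}(1/10)$ steps. Let $v^M(x,z)$ be the conditional target failure probability given the situation and the hidden state. Define
$$J_e^M(z)=\int v^M((x_i,y),z')\,P_M(dy,dz'\mid x_i,z,e),$$
$$g_i^M=(B_MJ_{e_i}^M)(u_i)-\int(B_MJ_e^M)(u_i)\,Q_i(de).$$
These bets are observable and bounded by $2\beta$. Use the tuned weights of Lemma A.2 and pay $-\lambda\bar g_i$.

Under imitation, $e_i$ has law $Q_i$ and is independent of $u_i$ given $\mathcal F_i$, so the payment has mean zero. The argument of Lemma A.1, averaged over the agent's information, gives $\mathbb E^{\mathrm s}\bar g_i\le c/\lambda$.

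The bridge identity and Assumption 5.1 give
$$\mathbb E^{\mathrm s}[g_i^{M^*}\mid\mathcal F_i]=\int J_e^{M^*}(z_i)\,(\mu_i-Q_i)(de)=\mathbb E^{\mathrm s}\big[v^{M^*}(x_{i+1},z_{i+1})-v^{M^*}(x_i,z_i)\mid\mathcal F_i\big].$$
Telescope within each run and apply Lemma A.2. The failure probability is at most
$$\tfrac1{10}+4\beta\sqrt{n_0\log|\mathcal M|/m}+n_0c/\lambda.$$
Take $\lambda=10n_0c$ and $m=\lceil1600\beta^2n_0\log|\mathcal M|\rceil$. Since $\beta\ge1$, the lemma's condition on the number of steps holds. ∎

## C The Necessity of Imitation and of the Logarithmic Factor

### C.1 Proof of Theorem 5.9

Case 1 follows from Theorem 5.7.

**Case 2, upper bound.** Write $Q$ as an affine combination of points of $\mathcal K$, and group the positive and negative coefficients. This gives $Q=(1+\rho)\mu^+-\rho\mu^-$ with $\mu^\pm\in\mathcal K$. Put $\kappa=1+2\rho$.

We simulate each of the learner's $N$ episodes by signed sampling, as in Temme et al. (2017), followed by minimum distance selection (Yatracos, 1985). Fix the learner's policy for the next episode, and let $L_M$ be the target law of that episode's outcomes under $M$. For each pair of models, choose an event attaining their total variation distance. Call this family of events $\mathcal A$.

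Index the bettors by $j=(M,A,\pm)$ with $A\in\mathcal A$, so there are at most $2|\mathcal M|^3$ of them. Let $v^j(x)=\pm L_M(A\mid x)$, defined by backward recursion, and let $J_i^j(e)=\int v^j(x_i,y)\,P_M(dy\mid x_i,e)$. Then $QJ_i^j=v^j(x_i)$.

Run the policy for $m$ source episodes. At each step draw a sign $\sigma_i$, equal to $+1$ with probability $(1+\rho)/\kappa$ and to $-1$ otherwise. Let $\omega_i$ be the product of $\kappa\sigma$ over the earlier steps of the episode. Use the tuned weights of Lemma A.2 with
$$g_i^j=\omega_i\big(\kappa\sigma_iJ_i^j(e_i)-v^j(x_i)\big),\qquad|g_i^j|\le2\kappa^H.$$
Post $w_i=-\lambda\sigma_iG_i$, where $G_i=\omega_i\sum_jp_i(j)J_i^j$. Apply Lemma A.1 with $\mu^+$ when $\sigma_i=+1$ and with $\mu^-$ otherwise. Conditionally on the past before $\sigma_i$ is drawn,
$$\mathbb E\bar g_i\le(1+\rho)\mu^+G_i-\rho\mu^-G_i-QG_i+\kappa c/\lambda=\kappa c/\lambda.$$

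For $j=(M^*,A,\pm)$, Assumption 5.1 shows that $g_i^j$ has the same conditional mean as
$$\omega_i\big(\kappa\sigma_iv^j(x_i,y_i)-v^j(x_i)\big).$$
Over an episode these terms sum to $\pm(\Omega\mathbf 1_A-L_{M^*}(A))$, where $\Omega$ is the product of all its factors $\kappa\sigma$. Let $\hat L(A)$ be the average of $\Omega\mathbf 1_A$ over the $m$ episodes. Lemma A.2, Azuma's inequality and a union bound show that, with probability at least $1-\zeta$,
$$\max_{A\in\mathcal A}|\hat L(A)-L_{M^*}(A)|\le O\Big(\kappa^H\sqrt{H\log(|\mathcal M|/\zeta)/m}\Big)+H\kappa c/\lambda.$$
This is at most $\zeta$ for $\lambda=2H\kappa c/\zeta$ and $m=O(\kappa^{2H}H\zeta^{-2}\log(|\mathcal M|/\zeta))$.

Choose a model $\hat M$ whose law matches $\hat L$ within $\zeta$ on $\mathcal A$, or any model if none does. On the good event, $L_{\hat M}$ is within total variation $2\zeta$ of $L_{M^*}$. Give the learner a draw from $L_{\hat M}$. With $\zeta=1/(15N)$, the failure probability is at most $1/10+3N\zeta<1/3$.

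**Case 2, lower bound.** Since $Q\notin\mathcal K$, some function $g$ with values in $[0,1]$ has $\Delta=Qg-\max_{\mu\in\mathcal K}\mu g>0$. During the first $H-1$ steps, the state counts bits drawn as $\mathrm{Bernoulli}(g(e))$. Call an episode *open* if the count reaches $(H-1)(Qg-\Delta/2)$. The models are $\theta=\pm1$. At the last step, action $a\in\{\pm1\}$ earns $1$ if the episode is open and $a=\theta$, and earns $0$ otherwise.

Put $q=\exp(-(H-1)\Delta^2/2)<1/10$. By Hoeffding's inequality, a target episode is open with probability $p\ge1-q$, so one episode suffices. The optimal value is $p$ under either model, and the two values of any policy sum to $p$. Hence no policy is $1/3$-optimal for both.

In the source, $\mu_i\in\mathcal K$ whatever bonuses are posted. By the Azuma–Hoeffding inequality, each episode is open with probability at most $q$. The two experiments coincide until an episode is open. Success probability $2/3$ under both models requires total variation at least $1/3$, and therefore at least $1/(3q)$ episodes.

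**Case 3.** Choose $g$ with $|g|\le1$, $\mu g=0$ for all $\mu\in\mathcal K$, and $Qg>0$. Under model $\theta=\pm1$, action $a=\pm1$ has structural reward $(1+\theta a\,g(e))/2$. The target reveals $\theta$ in $O((Qg)^{-2})$ episodes, and no policy is $(Qg/3)$-optimal for both models.

In the source, let the reward be a fair coin independent of everything else. This satisfies Assumption 5.1 for both models under every behavior. The two source experiments are identical. ∎

### C.2 Proof of Theorem 5.10

Fix $K$. At the first step the principal chooses $a=\pm1$, which is stored in the state. A context $u$ is then drawn uniformly from a large finite set. A model consists of a sign $\theta$ and a labeling $\ell(u)\in\{1,2\}$.

At the second step the source agent has two free actions. They produce $e=1$ with probabilities $\ell(u)/4$ and $\ell(u)/2$, and she takes the second exactly when $w(1)\ge w(0)$. The target feedback is a fair bit, so imitation holds for both labels.

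The reward is an unconfounded bit. Its mean is $1/2$ when $e=0$. When $e=1$, its mean is $1/2+\theta a/2$ for label $1$ and $1/2-\theta a/4$ for label $2$.

Call a labeling *balanced* if at least $45\%$ of the contexts have label $1$. For such a labeling, the target value of $a$ is $1/2+\theta ab$ with $b\ge0.45/4-0.55/8>0.04$. Thus $O(1)$ target episodes suffice. Moreover, a $1/50$-optimal policy chooses $a=\theta$ with probability above $1/2$, so it determines $\theta$.

Consider an ideal source in which the label is a fresh fair draw in each episode. For any bonus, $\mathbb P(e=1\mid\ell)$ is proportional to $\ell$. Since $1\cdot\frac12-2\cdot\frac14=0$, the joint law of feedback and reward does not depend on $\theta$.

Now draw $100\cdot2^K$ labelings independently and uniformly, and let $\mathcal M$ contain each with both signs. On any $K$ distinct contexts, the pattern of a uniformly chosen member is within expected total variation
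$$\tfrac12\sqrt{2^K/(100\cdot2^K)}=0.05$$
of uniform, by Cauchy–Schwarz.

Make the context set so large that $K$ random contexts are distinct with probability at least $0.99$, and all the labelings are distinct and balanced with probability at least $0.9$. By Markov's inequality, some family of distinct balanced labelings has average distance at most $0.1$ over distinct contexts.

Choose the true labeling uniformly from this family. The contexts do not depend on the principal's choices. So, for either sign, the record of $K$ source episodes is within total variation $0.11$ of the ideal one. The two signs are then at distance at most $0.22<1/3$, and $K$ episodes cannot suffice. Since $|\mathcal M|=200\cdot2^K$, the claim follows. ∎
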